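\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\sH}{\mathsf H}
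\newcommand{\one}{\mathbf 1}

\title{\bf Backward Linear-Quadratic Mean Field Games with Dependent Terminal Data: The Optimal Nash Error When Each Agent Observes $k$ Others}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Si and Shi obtained an $O(N^{-1/2})$-Nash equilibrium for a backward linear-quadratic game of $N$ agents with independent, identically distributed terminal data. For all large $N$ and arbitrary square-integrable terminal data, we construct, without Riccati equations, strategies whose Nash error is at most a constant times the variance of the average terminal value. In their setting this is $O(1/N)$. For dependent data this variance need not be small, so we let each agent observe $k\le N-2$ others, in a network chosen from the law of the data. Suppose that all noises have the same weight in the cost and that a certain determinant is nonzero at almost every time, the latter being automatic for constant coefficients. For data with average variance at most one and average correlation at most $\rho\in[1/N,1]$, we determine the worst-case value of the least Nash error up to a factor $1+O(\nu^{-1/2})$, where $\nu=\min\{N-k,\,k+1/\rho\}$. If the coupling is nondegenerate, its order is $(1-k/N)\min\{\rho,1/k\}$. The lower bound holds for all networks and all adapted strategies. The upper bound combines a panel seen by everybody with individual samples.

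\vspace{2mm}
\noindent{\bf Keywords:}\quad Mean field game, backward stochastic differential equation, $\epsilon$-Nash equilibrium, dependent data, observation network

\section{Introduction}

Mean field games (MFGs) give simple strategies for large populations in which each agent feels the others only through an average. One may solve the finite game and pass to the limit, as in \cite{LL,HZ}, or solve a single control problem together with a consistency condition, as in \cite{HCM}. Either way, a law of large numbers allows an agent to ignore what happens to the others. The loss is measured by the Nash error, the most that one agent can gain by deviating. For linear-quadratic (LQ) games with forward dynamics, errors of order $1/N$ were proved by Huang and Yang \cite{HY} and, with heterogeneous types, by Liu \cite{Liu}.

In a backward game, each state solves a backward stochastic differential equation (BSDE) \cite{PP} with a prescribed terminal value $\xi_i$, such as a liability to be hedged. Backward LQ MFGs were studied by the fixed point method in \cite{HWW,DHW}. Our starting point is the direct method of Si and Shi \cite{SS}. Their main result, \cite[Theorem 4.1]{SS}, gives the error $O(N^{-1/2})$ against fully informed deviations when the $\xi_i$ are independent and identically distributed (i.i.d.). Their sequel \cite{SS2} also assumes i.i.d.\ data. It gives exact equilibria against decentralized deviations, and again $O(N^{-1/2})$ against fully informed ones. The strategies of \cite{SS} require global solutions of nonsymmetric Riccati equations, which the standing assumptions there do not guarantee (see Section 5).

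Liabilities are often strongly dependent. Their average then stays random, and one must ask how many others an agent should observe, and which ones. Kizilkale and Caines \cite{KC} let agents observe random subpopulations in order to learn parameters. For static quadratic games, Hellwig and Veldkamp \cite{HV} showed that complementarity favours shared information and substitutability favours distinct information; see \cite{HR,MW} for networks. To our knowledge, the least Nash error attainable with a given number of observed agents has not been determined before.

Our contributions, all for sufficiently large $N$, are the following.
\begin{itemize}
\item We remove independence, equality of laws and Riccati solvability from the theorem of \cite{SS}, and obtain the error $C\Var(\frac1N\sum_i\xi_i)$ (Theorem \ref{thm:dec}). The strategies of \cite{SS} themselves have error $O(1/N)$ whenever they are defined (Proposition \ref{prop:SS}).
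\item Our main result, Theorem \ref{thm:main}, gives the minimax Nash error when each agent observes $k$ others and the average correlation is at most $\rho$, with an asymptotically exact constant. It assumes a common noise weight and an almost-everywhere determinant condition. In particular, $k$ observations give error $O(1/k)$ under \emph{arbitrary} dependence, however large $N$ is.
\item We find asymptotically optimal networks. In an explicit example, the optimal worst-case error is $O(1/k)$. If all agents must be observed equally often, it exceeds $0.3$ even for $k=N-2$.
\end{itemize}

Section 2 states the problems. Section 3 constructs the strategies, and Section 4 proves their optimality. Section 5 contains examples, and Section 6 concludes.

\section{Problem formulation}

Fix $T>0$ and a standard Brownian motion $W=(W_1,\dots,W_N)$. Let $\{\cF_t\}$ and $\{\cF^i_t\}$ be the completed filtrations of $W$ and $W_i$. We write $a^{(N)}=\frac1N\sum_ia_i$, $\Var(\xi)=\E|\xi-\E\xi|^2$, $|x|_Q^2=x^\top Qx$ and $\one=(1,\dots,1)^\top$. Unless stated otherwise, $C$ is a constant depending only on $T$ and the coefficients.

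The game is that of \cite{SS}. Agent $i$ has an $\R^n$-valued state
\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i)\,dt+\sum_{j=1}^Nz_{ij}\,dW_j,\qquad x_i(T)=\xi_i\in L^2_{\cF_T}(\Omega;\R^n),
\end{equation}
and the cost
\begin{equation}\label{cost}
\begin{aligned}
\mathcal J_i(u_i;u_{-i})=\frac12\E\bigg[&\int_0^T\Big(|x_i-\Gamma_1x^{(N)}-\eta_1|_Q^2+|u_i|_R^2+\sum_{j=1}^N|z_{ij}|_{S_j}^2\Big)dt\\
&+|x_i(0)-\Gamma_0x^{(N)}(0)-\eta_0|_G^2\bigg].
\end{aligned}
\end{equation}
Let $\cU^c$ be the set of square-integrable, $\{\cF_t\}$-progressive, $\R^m$-valued controls, and let $\cU_i^d$ consist of those adapted to $\{\cF^i_t\}$. The \emph{Nash error} of a profile $u$ is
$$
\epsilon(u)=\max_i\epsilon_i(u),\qquad \epsilon_i(u)=\mathcal J_i(u_i;u_{-i})-\inf_{u_i'\in\cU^c}\mathcal J_i(u_i';u_{-i}).
$$
Thus a deviating agent always has full information.

The private information of agent $i$ is its forecast $\hat\xi_i(t)=\E[\xi_i\,|\,\cF_t]$, or equivalently its uncontrolled state. A \emph{$k$-network} is a family of deterministic sets $O_i\subset\{1,\dots,N\}$ with $i\in O_i$ and $|O_i|\le k+1$. A profile is \emph{$k$-local} if, for some $k$-network, each $u_i\in\cU^c$ is adapted to the completed filtration of $(\hat\xi_l)_{l\in O_i}$. If every $\xi_i$ is $\cF_T^i$-measurable, a $0$-local profile has $u_i\in\cU_i^d$.

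For $\rho\in[1/N,1]$, let $\cX_N(\rho)$ be the set of terminal data such that $\frac1N\sum_i\Var(\xi_i)\le1$ and, as symmetric matrices,
\begin{equation}\label{class}
\Cov\big(\hat\xi^{(N)}(t)-\hat\xi^{(N)}(s)\big)\le\frac\rho N\sum_{i=1}^N\Cov\big(\hat\xi_i(t)-\hat\xi_i(s)\big),\qquad 0\le s<t\le T.
\end{equation}
This is what we mean by average correlation at most $\rho$. By convexity, \eqref{class} holds with $\rho=1$ for \emph{all} data. It holds with $\rho=1/N$ if each $\xi_i$ is $\cF^i_T$-measurable. The bound on the variances is only a normalization.

\begin{Problem}\label{P1}
With no assumption on the joint law of the data, construct strategies in which each agent uses only its own terminal value and deterministic quantities, and bound their Nash error.
\end{Problem}

\begin{Problem}\label{P2}
Determine
$\displaystyle\cE_N(k,\rho)=\sup_{\xi\in\cX_N(\rho)}\ \inf\{\epsilon(u):u\text{ is $k$-local}\}.$
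\end{Problem}

The first assumption is in force throughout. It is \cite[Assumption 2.1]{SS}, with the uniformity of the bounds made explicit.

\begin{Assumption}\label{A1}
The coefficients are deterministic and do not depend on $N$. The functions $A,B,\Gamma_1,Q,R,S_j$ are measurable and bounded, uniformly in $j$, and $\eta_1\in L^2(0,T;\R^n)$. The weights are symmetric, with $Q,S_j,G\ge0$ and $R\ge\delta I$ for some $\delta>0$.
\end{Assumption}

The other two are needed only for Problem \ref{P2}.

\begin{Assumption}\label{A2}
$S_j=S$ for all $j$.
\end{Assumption}

\begin{Assumption}\label{A3}
For the values of $N$ considered, $\det(P(s)+S(s)Y(s))\ne0$ for almost every $s\in[0,T]$, where
\begin{equation}\label{YP}
\begin{aligned}
\dot Y&=AY-BR^{-1}B^\top P,&Y(T)&=0,\\
\dot P&=-A^\top P-(I-\Gamma_1/N)^\top Q(I-\Gamma_1)Y,\qquad&P(T)&=I.
\end{aligned}
\end{equation}
\end{Assumption}

\begin{Remark}
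For constant coefficients, Assumption \ref{A3} holds for all $N$ and $T$, because the determinant is analytic in $s$ and equals $1$ at $T$. It also holds whenever the decoupling in \cite[Proposition 3.1]{SS} is possible. Indeed, in the notation used there, $Y=(\Sigma+K)P$, and both $P$ and $I+(\Sigma+K)S$ are then invertible.
\end{Remark}

\section{Design of the decentralized strategies}

We first split the game into deterministic games: one for the means, and one for the news arriving from each $W_j$ at each time $s$. The two-time representation of adapted processes used for this is familiar from backward Volterra equations \cite{Yong}.

Let $\sH=L^2(0,T;\R^m)$, and let $\sH_s$ consist of its elements that vanish on $[0,s)$. Let $\cV$ be the Hilbert space of predictable $\sH$-valued processes $v$ with $v(s)\in\sH_s$ and $\E\int_0^T\|v(s)\|^2ds<\infty$. For $v\in\sH$ and $b\in\R^n$, let $y=y[v,b]$ solve $\dot y=Ay+Bv$, $y(T)=b$. For each $(s,j)$, define linear operators $\cA,\cC$ on $\sH_s$ and $\cA',\cC'$ on $\R^n$, with values in $L^2(0,T;\R^n)\times\sH\times\R^n$, by
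$$
\cA v+\cA'b=\big(1_{[s,T]}Q^{1/2}y,\ R^{1/2}v,\ S_j(s)^{1/2}y(s)\big),\qquad
\cC v+\cC'b=\big(1_{[s,T]}Q^{1/2}\Gamma_1y,\ 0,\ 0\big).
$$
For the means, with $v\in\sH$, put $\eta=(Q^{1/2}\eta_1,0,G^{1/2}\eta_0)$ and
$$
\cA_\circ v+\cA_\circ'b=\big(Q^{1/2}y,\ R^{1/2}v,\ G^{1/2}y(0)\big),\qquad
\cC_\circ v+\cC_\circ'b=\big(Q^{1/2}\Gamma_1y,\ 0,\ G^{1/2}\Gamma_0y(0)\big).
$$
These operators are uniformly bounded, and $\cC$ (for each $s$) and $\cC_\circ$ are compact.

A family $Z$ of operators indexed by $(s,j)$ acts pointwise on processes $v=(v_j(s))$. We write $\|v\|^2=\sum_j\E\int_0^T\|v_j(s)\|^2ds$, and $\|Z\|$ for the essential supremum of the operator norms. The families above, extended by zero on $\sH_s^\perp$, are strongly measurable in $s$. So are those built from them below by adjoints, products and functional calculus.

Write $\xi_i=\E\xi_i+\sum_j\int_0^T\beta_{ij}\,dW_j$ and $\beta_i=(\beta_{ij})_j$, so that $\|\beta_i\|^2=\Var(\xi_i)$.

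\begin{Lemma}\label{lem:split}
The formula $u_i=\E u_i+\sum_j\int_0^Tv_{ij}(s)\,dW_j(s)$ is a bijection between $u_i\in\cU^c$ and $(\E u_i,v_i)\in\sH\times\cV^N$. Moreover, $\mathcal J_i=\frac12\|o_i^\circ\|^2+\frac12\|o_i\|^2$, where
$$
\begin{aligned}
o_i^\circ&=\cA_\circ\E u_i+\cA_\circ'\E\xi_i-\cC_\circ\E u^{(N)}-\cC_\circ'\E\xi^{(N)}-\eta,\\
o_i&=\cA v_i+\cA'\beta_i-\cC v^{(N)}-\cC'\beta^{(N)}.
\end{aligned}
$$
\end{Lemma}

\begin{proof}
Apply martingale representation to $u_i$ as an $\sH$-valued random variable. It has a progressive version exactly when $1_{[0,t]}u_i$ is $\cF_t$-measurable for every $t$. This means that $1_{[0,t]}v_{ij}(s)=0$ for almost every $s>t$, that is, $v_{ij}\in\cV$.

Let $\Phi$ be the transition matrix of $A$. Variation of constants in \eqref{state} gives $x_i(t)=\E[\,y[u_i,\xi_i](t)\,|\,\cF_t]$, and hence
$$
x_i(t)=y[\E u_i,\E\xi_i](t)+\sum_j\int_0^ty[v_{ij}(s),\beta_{ij}(s)](t)\,dW_j(s).
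$$
It also gives
$$
\Phi(0,t)x_i(t)-\int_0^t\Phi(0,r)B(r)u_i(r)\,dr=\E[\,y[u_i,\xi_i](0)\,|\,\cF_t].
$$
Comparing integrands, we get $\Phi(0,s)z_{ij}(s)=y[v_{ij}(s),\beta_{ij}(s)](0)$. Since $v_{ij}(s)$ vanishes on $[0,s)$, this says that $z_{ij}(s)=y[v_{ij}(s),\beta_{ij}(s)](s)$. Insert these expressions in \eqref{cost} and use It\^o's isometry and Fubini's theorem.
\end{proof}

Put $h=1/N$ and define
\begin{equation}\label{ops}
\begin{gathered}
\cD=\cA-h\cC,\qquad U=\cD(\cD^*\cD)^{-1/2},\qquad \cL=U^*\cA,\qquad F=-\cL^{-1}U^*\cA',\\
\cK=U^*\cC\cL^{-1},\qquad \cM=I-\cK,\qquad g=U^*(\cC F+\cC'),\qquad \kappa_N=\tfrac12\|g\|^2.
\end{gathered}
\end{equation}
The operators with subscript $\circ$ are defined in the same way. The second component of $\cD v$ is $R^{1/2}v$, so $\cD^*\cD\ge\delta I$ for every real $h$. By the formula $X^{-1/2}=\frac2\pi\int_0^\infty(X+t^2)^{-1}dt$, the operator $U$ is Lipschitz in $h\in[0,1]$, uniformly in $(s,j)$. At $h=0$ we have $\cL=(\cA^*\cA)^{1/2}\ge\sqrt\delta I$. Hence, for $h$ near $0$, all operators in \eqref{ops} exist and are uniformly bounded and Lipschitz in $h$. We refer to $h=0$ as $N=\infty$.

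\begin{Proposition}\label{prop:gap}
There is $N_0\ge2$, depending only on $T$ and the coefficients, such that the following hold for $N\ge N_0$.

(i) Write $v_i=F\beta_i+\cL^{-1}w_i$ with $w_i\in\cV^N$. Then
\begin{equation}\label{gap}
\epsilon_i(u)=\tfrac12\|U_\circ^*o_i^\circ\|^2+\tfrac12\|w_i-\cK w^{(N)}-g\beta^{(N)}\|^2.
\end{equation}

(ii) The operator $\cM_\circ$ is invertible. The first term in \eqref{gap} vanishes for all agents if, for all $i$,
$$
\E u_i=u_i^\circ:=F_\circ\E\xi_i+\cL_\circ^{-1}\cM_\circ^{-1}\big(g_\circ\E\xi^{(N)}+U_\circ^*\eta\big).
$$

(iii) Under Assumptions \ref{A2} and \ref{A3}, $\cM(s)$ is invertible for almost every $s$.
\end{Proposition}

\begin{proof}
(i) Changing $v_i$ by $\tilde v$ changes $o_i$ by $\cD\tilde v$, and $U$ is an isometry onto the range of $\cD$. The largest possible decrease of $\frac12\|o_i\|^2$ is therefore $\frac12\|U^*o_i\|^2$, attained at $\tilde v=-(\cD^*\cD)^{-1}\cD^*o_i\in\cV^N$. By \eqref{ops}, $U^*o_i=w_i-\cK w^{(N)}-g\beta^{(N)}$. The mean is optimized separately in the same way.

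(ii) Let $\cD_1=\cA_\circ-\cC_\circ$. Then $\cD_1^*\cD_1\ge\delta I$ and
$$
(\cD_\circ^*\cD_\circ)^{1/2}\cM_\circ\cL_\circ=\cD_\circ^*\cD_1=\cD_1^*\cD_1\big[I+(1-h)(\cD_1^*\cD_1)^{-1}\cC_\circ^*\cD_1\big].
$$
The compact operator $(\cD_1^*\cD_1)^{-1}\cC_\circ^*\cD_1$ does not depend on $h$, and it has finitely many eigenvalues of modulus at least $1$. So the bracket is invertible for all but finitely many $N$. Substituting $u_i^\circ$ gives $U_\circ^*o_i^\circ=0$.

(iii) Since $\cK(s)$ is compact, it suffices to show that $\cD^*(\cA-\cC)$ is injective. Integration by parts gives $\cD^*(\cA-\cC)v=Rv+B^\top p$ on $[s,T]$, where $y=y[v,0]$ and
$$
\dot p=-A^\top p-(I-h\Gamma_1)^\top Q(I-\Gamma_1)y,\qquad p(s)=-S(s)y(s).
$$
If $Rv+B^\top p=0$, then $(y,p)=(Yp(T),Pp(T))$ by \eqref{YP}, and $(P(s)+S(s)Y(s))p(T)=0$. For almost every $s$ this forces $p(T)=0$, and hence $v=0$.
\end{proof}

From now on $N\ge N_0$. We shall use the following observation. Suppose that Assumption \ref{A2} holds and that $v_i=\sum_{l\in O_i}V_{il}\beta_l$, with bounded deterministic $V_{il}(s):\R^n\to\sH_s$ independent of $j$. Then
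\begin{equation}\label{local}
1_{[0,t]}u_i=1_{[0,t]}\E u_i+\sum_{l\in O_i}\int_0^t1_{[0,t]}V_{il}(s)\,d\hat\xi_l(s),
\end{equation}
so $u_i$ is adapted to $(\hat\xi_l)_{l\in O_i}$. We can now solve Problem \ref{P1}.

\begin{Theorem}\label{thm:dec}
Let Assumption \ref{A1} hold and $N\ge N_0$. For arbitrary square-integrable terminal data, the controls $\hat u_i=u_i^\circ+\sum_j\int_0^TF\beta_{ij}\,dW_j$ satisfy
$$
\epsilon_i(\hat u)=\tfrac12\|g\beta^{(N)}\|^2\le\kappa_N\Var(\xi^{(N)}),\qquad \sup_{N\ge N_0}\kappa_N<\infty.
$$
In particular, $\epsilon(\hat u)=O(1/N)$ for uncorrelated data with bounded variances. If $\xi_i$ is $\cF^i_T$-measurable, then $\hat u_i\in\cU_i^d$. Under Assumption \ref{A2}, $\hat u$ is $0$-local for all data.
\end{Theorem}

\begin{proof}
Take $w_i=0$ in Proposition \ref{prop:gap}. If $\xi_i$ is $\cF_T^i$-measurable, then $\beta_{ij}=0$ for $j\neq i$, and $\beta_{ii}$ is $\{\cF^i_t\}$-predictable. The last assertion follows from \eqref{local}.
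\end{proof}

We turn to Problem \ref{P2}, under Assumption \ref{A2}. For $a>0$, $\lambda\ge0$ and $\alpha\in[0,1]$, define
\begin{equation}\label{Psi}
\begin{gathered}
\cT_\alpha=aI+\lambda\big(\alpha I+(1-\alpha)\cM\cM^*\big),\qquad
\Lambda_\alpha^{a,\lambda}(s)=g(s)^*\cT_\alpha(s)^{-1}g(s)\in\R^{n\times n},\\
\Psi_N(a,\lambda)=\frac12\min_{0\le\alpha\le1}\ \operatorname*{ess\,sup}_{0\le s\le T}\|\Lambda_\alpha^{a,\lambda}(s)\|,\qquad
\lambda_N(k)=\frac{Nk}{N-k}.
\end{gathered}
\end{equation}
The minimum exists because $\Lambda_\alpha^{a,\lambda}(s)$ is Lipschitz in $\alpha$, uniformly in $s$. The parameter $\alpha$ will be the share of the precision $\lambda_N(k)$ that comes from a panel observed by everybody.

Random sampling bounds errors on average, as in Maurey's method \cite{Pisier}, but we need a bound for every agent. The next lemma provides it. Keeping linear constraints while leaving few fractional coordinates is an idea from discrepancy theory \cite{BF} and balanced sampling \cite{DT}.

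\begin{Lemma}\label{lem:round}
Let $c,y_1,\dots,y_N$ be vectors in a real Hilbert space, and let $\ell\in\R^N$, $\theta\in[0,1]$ and $\tau>0$. There is a random vector $p\in[0,1]^N$, with mean $\theta\one$ and finitely many values, each of which satisfies:

(a) $\ell\cdot p=\theta\,\ell\cdot\one$;

(b) at most $2+2/\tau$ coordinates of $p$ lie in $(0,1)$;

(c) $\|c+\sum_l(p_l-\theta)y_l\|^2\le\|c\|^2+(1+\tau)\theta(1-\theta)\sum_l\|y_l\|^2$.
\end{Lemma}

\begin{proof}
The set $\mathcal P$ of points of $[0,1]^N$ satisfying (a)--(c) is compact, and we must show that $\theta\one$ lies in its convex hull. By separation, it suffices to find, for each $\ell'\in\R^N$, a point $p\in\mathcal P$ with $\ell'\cdot p=\theta\,\ell'\cdot\one$.

Fix numbers $d_l>\|y_l\|^2$, and let $p$ minimize
$$
f(p)=\Big\|c+\sum_l(p_l-\theta)y_l\Big\|^2+(1+\tau)\sum_ld_lp_l(1-p_l)
$$
over the points of $[0,1]^N$ that satisfy both linear constraints. Let $J=\{l:0<p_l<1\}$. If $t$ is supported on $J$ and $\ell\cdot t=\ell'\cdot t=0$, then both $t$ and $-t$ are feasible directions. Therefore
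$$
\Big\|\sum_lt_ly_l\Big\|^2\ge(1+\tau)\sum_ld_lt_l^2.
$$
It follows that the positive semidefinite matrix $(\langle y_l,y_{l'}\rangle/\sqrt{d_ld_{l'}})_{l,l'\in J}$ has at least $|J|-2$ eigenvalues that are at least $1+\tau$. Its trace is at most $|J|$. Thus $(|J|-2)(1+\tau)\le|J|$, which is (b). The inequality $f(p)\le f(\theta\one)$ gives (c) with $d_l$ in place of $\|y_l\|^2$. Let $d_l\downarrow\|y_l\|^2$ and take a limit point.
\end{proof}

\begin{Proposition}\label{prop:upper}
Let Assumptions \ref{A1}--\ref{A3} hold. If $\tau,k'>0$ are real and $k'+4+4/\tau\le k<N$, then
$$
\cE_N(k,\rho)\le(1+\tau)\big(1+\|\cK\|N^{-1/2}\big)^2\,\Psi_N\big(1/\rho,\lambda_N(k')\big).
$$
\end{Proposition}

\begin{proof}
Fix $\xi\in\cX_N(\rho)$ and $\alpha\in(0,1)$. Put $a=1/\rho$, $\lambda=\lambda_N(k')$, $\lambda_0=\alpha\lambda$, $\lambda_1=(1-\alpha)\lambda$, $\theta_0=\lambda_0/(N+\lambda_0)$ and $\theta_1=\lambda_1/(N+\lambda)$. Then
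\begin{equation}\label{theta}
\frac{1-\theta_0}{N\theta_0}=\frac1{\lambda_0},\qquad
\frac{(1-\theta_0)(1-\theta_1)}{N\theta_1}=\frac1{\lambda_1},\qquad
\theta_0+(1-\theta_0)\theta_1=\frac{k'}N.
\end{equation}
Let $Z=\cT_\alpha^{-1}g$, $\sigma_0=\frac1N\sum_l\|Z\beta_l\|^2$ and $\sigma_1=\frac1N\sum_l\|\cM^*Z\beta_l\|^2$. We have
\begin{equation}\label{Theta}
\Theta^2:=(1+\tau)\big[(a+\lambda_0)\sigma_0+\lambda_1\sigma_1\big]
=\frac{1+\tau}N\sum_l\langle\beta_l,\Lambda_\alpha^{a,\lambda}\beta_l\rangle\le(1+\tau)\|\Lambda_\alpha^{a,\lambda}\|.
\end{equation}
By Lebesgue's differentiation theorem, \eqref{class} gives
$$
\sum_j\E\,\beta^{(N)}_j\beta_j^{(N)\top}\le\frac\rho N\sum_{l,j}\E\,\beta_{lj}\beta_{lj}^\top\qquad\text{for almost every }s.
$$
Since $Z$ is deterministic, $c_0:=-aZ\beta^{(N)}$ satisfies $\|c_0\|^2\le a^2\rho\sigma_0=a\sigma_0$.

We use Lemma \ref{lem:round} twice in the Hilbert space $\cV^N$, with inverse-probability weights as in \cite{HT}. Its randomness only serves to select deterministic weights.

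\emph{Step 1: the panel.} Take $c=c_0$, $y_l=\lambda_0Z\beta_l/(N\theta_0)$, $\ell=\one$ and $\theta=\theta_0$. The random vector has mean $\theta_0\one$, so one of its values $p$ satisfies
\begin{equation}\label{rest}
\sum_l(1-p_l)\|\cM^*Z\beta_l\|^2\le(1-\theta_0)N\sigma_1.
\end{equation}
Fix this $p$. Put $\beta^{\rm pan}=\frac1{N\theta_0}\sum_lp_l\beta_l$ and $c_1=c_0+\lambda_0Z(\beta^{\rm pan}-\beta^{(N)})$. By (c) and \eqref{theta},
$\|c_1\|^2\le a\sigma_0+(1+\tau)\lambda_0\sigma_0$.

\emph{Step 2: the individual samples.} Now take $c=c_1$, $y_l=\lambda_1(1-p_l)\cM^*Z\beta_l/(N\theta_1)$, $\ell=\one-p$ and $\theta=\theta_1$. Call the resulting random vector $q$, and put
$$
\beta^q=\frac1N\sum_l\Big[p_l+\frac{(1-p_l)q_l}{\theta_1}\Big]\beta_l,\qquad
\zeta(q)=\sum_l(q_l-\theta_1)y_l=\lambda_1\cM^*Z(\beta^q-\beta^{(N)}).
$$
By (c), \eqref{theta}, \eqref{rest} and $(1-p_l)^2\le1-p_l$, every value of $q$ satisfies $\|c_1+\zeta(q)\|\le\Theta$. Since $\zeta(q)$ has mean zero, the mean of $\|\zeta(q)\|^2$ is at most $\Theta^2$. Considering $N$ independent copies, we find values $q^1,\dots,q^N$ for which the vectors $\zeta_i=\zeta(q^i)$ satisfy $\|\zeta^{(N)}\|\le\Theta N^{-1/2}$.

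Let $O_i=\{i\}\cup\operatorname{supp}p\cup\operatorname{supp}q^i$. If $p_l$ and $q_l^i$ are both integers, then $p_l+(1-p_l)q^i_l$ is the indicator of the union of the two supports. Hence (a), (b) and \eqref{theta} give
$$
|O_i|-1\le\sum_l\big[p_l+(1-p_l)q_l^i\big]+4+4/\tau=k'+4+4/\tau\le k.
$$

\emph{Step 3: the strategies.} For $L>0$, let $\pi_L(s)$ be the indicator that $\cM(s)$ has an inverse of norm at most $L$. In Proposition \ref{prop:gap}, choose $\E u_i=u_i^\circ$ and
$$
w_i=\lambda_1\cM^*Z\beta^{q^i}+\lambda_0\pi_L\cM^{-1}Z\beta^{\rm pan}.
$$
This profile is $k$-local by \eqref{local}. Since $g=(a+\lambda_0+\lambda_1\cM\cM^*)Z$,
$$
w_i-\cK w^{(N)}-g\beta^{(N)}=c_1+\zeta_i-\cK\zeta^{(N)}-\lambda_0(1-\pi_L)Z\beta^{\rm pan}.
$$
The last term tends to zero as $L\to\infty$, by Proposition \ref{prop:gap}(iii) and dominated convergence. The sum of the other terms has norm at most $(1+\|\cK\|N^{-1/2})\Theta$. Now use \eqref{gap} and \eqref{Theta}, and take the infimum over $\alpha\in(0,1)$.
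\end{proof}

\section{The asymptotic analysis}

Our main theorem says that the strategies of Section 3 are optimal.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A3} hold. There is a constant $C$, depending only on $T$ and the coefficients, such that for all $N\ge N_0$, $0\le k\le N-2$ and $1/N\le\rho\le1$,
\begin{equation}\label{main}
\frac{\Psi_N\big(1/\rho,\lambda_N(k)\big)}{1+C\nu^{-1/2}}\ \le\ \cE_N(k,\rho)\ \le\ \big(1+C\nu^{-1/2}\big)\,\Psi_N\big(1/\rho,\lambda_N(k)\big).
\end{equation}
Here $\nu=\min\{N-k,\ k+1/\rho\}$, and $\Psi_N,\lambda_N$ are given by \eqref{Psi}. Assumption \ref{A3} is needed only for the upper bound with $k\ge1$.
\end{Theorem}

We begin with a lower bound for a fixed network. Suppose that $|O_i|=d\le N-1$ for all $i$. Let $\theta_l\ge1/N$ be the fraction of the agents who observe $l$, so that $\sum_l\theta_l=d$. Define the \emph{overlap} $\alpha(O)\in[0,1]$ by either of the equivalent identities
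\begin{equation}\label{overlap}
\sum_l\Big(\theta_l-\frac dN\Big)^2=\alpha(O)\,d\Big(1-\frac dN\Big),\qquad
\sum_l\theta_l(1-\theta_l)=(1-\alpha(O))\,d\Big(1-\frac dN\Big).
\end{equation}
For $r\in[1/N,1)$, let $\Xi$ be the symmetric $N\times N$ matrix with eigenvalue $Nr$ on $\one$ and eigenvalue $N(1-r)/(N-1)$ on $\one^\perp$. It has unit diagonal, and $\Xi\ge(1-r)I$. For deterministic $b$ with $\|b\|_{L^2(0,T;\R^n)}=1$, put
\begin{equation}\label{gauss}
\widetilde W=\Xi^{1/2}W,\qquad \xi_l=\int_0^Tb(s)\,d\widetilde W_l(s).
\end{equation}
These data belong to $\cX_N(r)$, because $\one^\top\Xi\one=N^2r$.

\begin{Proposition}\label{prop:lower}
Let Assumptions \ref{A1} and \ref{A2} hold, and let the data be \eqref{gauss}. If each $u_i$ is adapted to $(\widetilde W_l)_{l\in O_i}$, then
$$
\epsilon(u)\ge\frac12\int_0^Tb(s)^\top\Lambda_{\alpha(O)}^{1/r,\lambda}(s)\,b(s)\,ds,\qquad\text{where }\lambda=\frac{\lambda_N(d)}{1-r}.
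$$
\end{Proposition}

\begin{proof}
Martingale representation in the filtration of $(\widetilde W_l)_{l\in O_i}$ gives $u_i=\E u_i+\sum_l\int_0^T\tilde v_{il}\,d\widetilde W_l$, with $\tilde v_{il}\in\cV$ and $\tilde v_{il}=0$ for $l\notin O_i$. Hence
$$
w_{ij}=\sum_lV_{il}(\Xi^{1/2})_{lj},\qquad V_{il}=\cL\big(\tilde v_{il}-1_{\{l=i\}}Fb\big),
$$
and $V_{il}=0$ for $l\notin O_i$. Put $\mu_l=\frac1N\sum_iV_{il}$ and $e_l=gb/N-\cM\mu_l$. For $f\in\cV^N$, write $\|f\|_\Xi^2=\sum_{l,l'}\Xi_{ll'}\langle f_l,f_{l'}\rangle$. By \eqref{gap},
$$
2\epsilon_i(u)\ge\|(V_{il}-\mu_l-e_l)_l\|_\Xi^2.
$$
When we average over $i$, the cross terms between $V_{il}-\mu_l$ and $e$ vanish. For fixed $l$, at most $N\theta_l$ of the $V_{il}$ are nonzero, so $\frac1N\sum_i\|V_{il}\|^2\ge\|\mu_l\|^2/\theta_l$. Therefore
\begin{equation}\label{avg}
2\epsilon(u)\ge\|e\|_\Xi^2+H^2,\qquad H^2:=(1-r)\sum_l\frac{1-\theta_l}{\theta_l}\|\mu_l\|^2.
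\end{equation}

Let $\omega_l=(1-\theta_l)/(1-d/N)$ and $\alpha=\alpha(O)$. Since $\sum_l\omega_l=N$, every $y\in\cV$ satisfies
\begin{equation}\label{test}
\langle gb,y\rangle=\sum_l\omega_l\langle e_l,y\rangle+\sum_l\omega_l\langle\mu_l,\cM^*y\rangle.
\end{equation}
The vector $\omega-\one$ is orthogonal to $\one$, so \eqref{overlap} gives
$$
\omega^\top\Xi^{-1}\omega\le\frac1r+\frac{\sum_l(\theta_l-d/N)^2}{(1-r)(1-d/N)^2}=\frac1r+\alpha\lambda,\qquad
\frac{\sum_l\theta_l(1-\theta_l)}{(1-r)(1-d/N)^2}=(1-\alpha)\lambda.
$$
By the Cauchy--Schwarz inequality, the two sums in \eqref{test} are bounded in modulus by
$$
\|e\|_\Xi\,(1/r+\alpha\lambda)^{1/2}\|y\|\qquad\text{and}\qquad H\,((1-\alpha)\lambda)^{1/2}\|\cM^*y\|.
$$
Together with \eqref{avg}, this yields $\langle gb,y\rangle^2\le2\epsilon(u)\langle y,\cT_\alpha y\rangle$, where $a=1/r$. Take $y=\cT_\alpha^{-1}gb$.
\end{proof}

The network is chosen after the data, so we need a single $b$ that is unfavourable for all overlaps. This is part (i) of the next lemma. Fix $\Upsilon\ge1$ such that $\|\cM\|^2\le\Upsilon$ for $N_0\le N\le\infty$.

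\begin{Lemma}\label{lem:Psi}
Under Assumptions \ref{A1} and \ref{A2}, the following hold for $N_0\le N\le\infty$.

(i) $\displaystyle\Psi_N(a,\lambda)=\frac12\sup_{\|b\|=1}\min_{0\le\alpha\le1}\int_0^Tb^\top\Lambda_\alpha^{a,\lambda}b\,ds$.

(ii) $\Psi_N$ is nonincreasing in each variable and jointly homogeneous of degree $-1$. For $t\ge0$ and $0\le\lambda'\le\lambda$,
\begin{gather}
\frac{\kappa_N}{a+\Upsilon\lambda}\le\Psi_N(a,\lambda)\le\frac{\kappa_N}{a+\lambda},\qquad \Psi_N(a+t,\lambda)\ge\Psi_N(a,\lambda+t),\label{size}\\
\Psi_N(a,\lambda')\le\Big(1+\Upsilon\frac{\lambda-\lambda'}{a+\lambda'}\Big)\Psi_N(a,\lambda).\label{slow}
\end{gather}

(iii) $|\Psi_N(a,\lambda)-\Psi_\infty(a,\lambda)|\le CN^{-1/2}/(a+\lambda)$.
\end{Lemma}

\begin{proof}
(i) Put $\phi_b(\alpha)=\int_0^Tb^\top\Lambda^{a,\lambda}_\alpha b\,ds=\sup_y\{2\langle gb,y\rangle-\langle y,\cT_\alpha y\rangle\}$. These functions are convex in $\alpha$, and uniformly Lipschitz when $\|b\|$ is bounded. Let $\mathcal Y$ be the closure of $\{\phi_b:\|b\|=1\}$ in $C[0,1]$.

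The set $\mathcal Y$ is convex. To see this, take unit vectors $b,b'$ and $t\in[0,1]$, and put $b_j(s)=\sqrt t\,b(s)+\sqrt{1-t}\,\operatorname{sign}(\sin js)\,b'(s)$. The signs tend to zero weakly-$*$ in $L^\infty$. Hence $\|b_j\|\to1$ and $\phi_{b_j}\to t\phi_b+(1-t)\phi_{b'}$ pointwise, and so uniformly.

Sion's theorem \cite{Sion} allows the exchange of minimum and supremum for a continuous convex--concave function on a product of convex sets, the first of which is compact. Apply it to $(\alpha,\phi)\mapsto\phi(\alpha)$ on $[0,1]\times\mathcal Y$, and note that $\sup_{\|b\|=1}\phi_b(\alpha)=\|\Lambda^{a,\lambda}_\alpha\|$.

(ii) The spectrum of $\alpha I+(1-\alpha)\cM\cM^*$ lies in $[0,\Upsilon]$. This gives monotonicity, \eqref{slow} and the first inequality in \eqref{size}. The choice $\alpha=1$ gives the second. For the third, absorb $t$ into $\lambda\alpha$. Homogeneity is clear.

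(iii) Let $(\cM,g,\Psi)$ and $(\cM',g',\Psi')$ correspond to $N$ and $\infty$, in either order. We have $\|\cM-\cM'\|+\|g-g'\|\le Ch$, and so $\cM\cM^*\le(1+h)\cM'\cM'^*+C_1hI$ for a constant $C_1\ge1$. Let $\alpha$ be optimal for $\Psi(a,\lambda)$, and put
$$
\cT'=[a+\lambda(\alpha+C_1h)]I+\lambda(1-\alpha)(1+h)\cM'\cM'^*.
$$
Then $\cT'\ge\cT_\alpha$ and $\cT'\ge h(a+\lambda)I$. Also, $\cT'$ has the form \eqref{Psi} for $\cM'$, with $\lambda$ replaced by a number at most $(1+2C_1h)\lambda$. Hence
$$
\Big(\frac{2\Psi'(a,\lambda)}{1+2C_1h}\Big)^{1/2}\le\|\cT'^{-1/2}g'\|\le(2\Psi(a,\lambda))^{1/2}+C\Big(\frac h{a+\lambda}\Big)^{1/2}.
$$
Square this inequality and use \eqref{size}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $a=1/\rho\in[1,N]$, and note that $1\le\nu\le N$. For real $0\le k_1\le k_2<N$ we have $a(N-k_1)+Nk_1\ge N\max\{a,k_1\}$, and therefore
\begin{equation}\label{incr}
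\frac{\lambda_N(k_2)-\lambda_N(k_1)}{a+\lambda_N(k_1)}
=\frac{N^2(k_2-k_1)}{(N-k_2)[a(N-k_1)+Nk_1]}\le\frac{2N(k_2-k_1)}{(N-k_2)(a+k_1)}.
\end{equation}
We also have
\begin{equation}\label{nu}
\frac N{(N-k)(a+k)}\le\frac1{N-k}+\frac1{a+k}\le\frac2\nu.
\end{equation}

\emph{Upper bound.} Take $\tau=\nu^{-1/2}$ and $k'=\max\{0,k-4-4\sqrt\nu\}$. If $k'>0$, Proposition \ref{prop:upper} gives
$$
\cE_N(k,\rho)\le(1+C\nu^{-1/2})\Psi_N(a,\lambda_N(k')).
$$
If $k'=0$, the same follows from Theorem \ref{thm:dec}, since $\Var(\xi^{(N)})\le\rho$ and $\Psi_N(a,0)=\kappa_N\rho$. Next, $k-k'\le8\sqrt\nu$ and
$$
a+k'\ge\max\{1,\ a+k-8\sqrt{a+k}\}\ge(a+k)/81.
$$
By \eqref{nu}, the ratio \eqref{incr} for $(k_1,k_2)=(k',k)$ is at most $C\nu^{-1/2}$. Now apply \eqref{slow}.

\emph{Lower bound.} Define $r$ by $1/r=\min\{N,a+\sqrt\nu\}$, so that $1/N\le r\le\min\{\rho,\frac12,\nu^{-1/2}\}$. The data \eqref{gauss} lie in $\cX_N(\rho)$. Given a $k$-local profile, enlarge its network until $|O_i|=k+1$ for all $i$. Proposition \ref{prop:lower} applies, because $\hat\xi_l$ is adapted to $\widetilde W_l$. By Lemma \ref{lem:Psi}(i) and (ii),
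$$
\begin{aligned}
\cE_N(k,\rho)&\ge\Psi_N\Big(\frac1r,\frac{\lambda_N(k+1)}{1-r}\Big)
\ge(1-r)\Psi_N\big(a+\sqrt\nu,\lambda_N(k+1)\big)\\
&\ge(1-r)\Psi_N\big(a,\lambda_N(k+1)+\sqrt\nu\big).
\end{aligned}
$$
Since $N-k-1\ge(N-k)/2$ and $a+\lambda_N(k)\ge\nu$, \eqref{incr} and \eqref{nu} give
$$
\frac{\lambda_N(k+1)+\sqrt\nu-\lambda_N(k)}{a+\lambda_N(k)}\le\frac8\nu+\frac1{\sqrt\nu}.
$$
The lower bound now follows from \eqref{slow} and $(1-r)^{-1}\le1+2\nu^{-1/2}$.
\end{proof}

We call the coupling \emph{nondegenerate} if $\kappa:=\kappa_\infty>0$.

\begin{Corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold, let Assumption \ref{A3} hold for all large $N$, and let $\kappa>0$. For large $N$, uniformly in $0\le k\le N-2$ and $1/N\le\rho\le1$,
$$
C^{-1}\Big(1-\frac kN\Big)\min\Big\{\rho,\frac1k\Big\}\le\cE_N(k,\rho)\le C\Big(1-\frac kN\Big)\min\Big\{\rho,\frac1k\Big\},
$$
where $1/0=\infty$. Moreover, \eqref{main} holds for large $N$ with $\Psi_\infty$ in place of $\Psi_N$. In particular, if $N\to\infty$ and $k=o(N)$, then
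$$
N\,\cE_N(k,1/N)\to\kappa.
$$
If also $k\to\infty$, then
$$
k\,\cE_N(k,1)\to\kappa_*:=\lim_{a\downarrow0}\Psi_\infty(a,1)\in[\kappa/\Upsilon,\kappa].
$$
\end{Corollary}

\begin{proof}
We have $\kappa_N\to\kappa$ and $(a+\lambda_N(k))^{-1}=(N-k)/[a(N-k)+Nk]$. The last denominator lies between $N\max\{a,k\}$ and $2N\max\{a,k\}$. All the assertions follow from \eqref{main} and Lemma \ref{lem:Psi}(ii),(iii).
\end{proof}

\begin{Remark}
For $r=1/N$ we have $\widetilde W=W$, and the data \eqref{gauss} are i.i.d. Proposition \ref{prop:lower} with $d=1$ then covers all profiles in $\cU_1^d\times\dots\times\cU_N^d$. By Lemma \ref{lem:Psi}, their least error is at least $\kappa_N/(N+4\Upsilon)$ in the worst case over $b$. Thus, under Assumption \ref{A2}, the constant in Theorem \ref{thm:dec} is asymptotically sharp in the setting of \cite{SS}.
\end{Remark}

Formula \eqref{gap} also improves the rate for the original strategies.

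\begin{Proposition}\label{prop:SS}
Let Assumption \ref{A1} hold, and let the $\xi_i$ be i.i.d.\ with second moments bounded in $N$. Suppose that the Riccati equations \cite[(3.18)--(3.21)]{SS} are solvable on $[0,T]$. Then the profile $\bar u$ of \cite[(3.31)]{SS} satisfies $\epsilon(\bar u)=O(1/N)$.
\end{Proposition}

\begin{proof}
Barred symbols and $x_0$ are those of \cite{SS}. Let $(x,z,u)$ be optimal for agent $i$ when $x^{(N)}$ is replaced by $x_0$ in \eqref{cost}. Then $u=-R^{-1}B^\top p$, where
$$
dp=-[A^\top p+Q(x-\Gamma_1x_0-\eta_1)]dt-\sum_jS_jz_j\,dW_j,\qquad p(0)=-G(x(0)-\Gamma_0x_0(0)-\eta_0).
$$
By It\^o's formula, $x-\bar\Sigma p$ solves the BSDE \cite[(3.28)]{SS} up to a deterministic term in the drift. Hence $(I+\bar\Sigma S_j)z_j=\bar\beta_{ij}$. It\^o's formula then shows that $p-\bar\Pi x-\bar Mx_0$ solves \cite[(3.29)]{SS}. Thus $x$ solves \cite[(3.30)]{SS}, and $u=\bar u_i$. The pairs $(\E x,\E p)$ and $(x_0,(\bar\Pi+\bar M)x_0+\bar\zeta)$ solve the optimality system of the same strictly convex deterministic problem, so $\E x=x_0$.

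In the terms of Lemma \ref{lem:split}, this optimality means that $\cA_\circ^*o_i^\circ=0$ and $v_i=F|_{h=0}\,\beta_i$. Since $o_i^\circ$ and $\beta_i$ are bounded, we get $\|U_\circ^*o_i^\circ\|=O(h)$ and $\|w_i\|=O(h)$. Finally, $\|g\beta^{(N)}\|^2=O(h)$, and \eqref{gap} gives the claim.
\end{proof}

\section{Examples}

Take $n=m=1$, $A=S=G=0$, $B=Q=R=1$ and $\Gamma_1=\gamma\ne0$. Assumptions \ref{A1}--\ref{A3} hold. Put $\chi=1-\gamma/N$, $\ell=T-s$ and $\omega_j=(j+\frac12)\pi/\ell$ for $j\ge0$. With $(Xv)(t)=-\int_t^Tv$ on $L^2(s,T)$, formula \eqref{ops} gives
$$
\cK=\gamma\chi X^*X(I+\chi X^*X)^{-1},\qquad
g=\gamma\chi(I+\chi^2X^*X)^{-1/2}(I+\chi X^*X)^{-1}X^*1.
$$
The functions $\sqrt{2/\ell}\,\sin\omega_j(t-s)$ form an orthonormal eigenbasis of $X^*X$, with eigenvalues $\omega_j^{-2}$. Hence
\begin{equation}\label{series}
\begin{gathered}
\Lambda^{a,\lambda}_\alpha(s)=\sum_{j\ge0}\frac{g_j^2}{a+\lambda\alpha+\lambda(1-\alpha)m_j^2},\\
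m_j=1-\frac{\gamma\chi}{\chi+\omega_j^2},\qquad
g_j^2=\frac{2\gamma^2\chi^2\omega_j^2}{\ell(\chi^2+\omega_j^2)(\chi+\omega_j^2)^2}.
\end{gathered}
\end{equation}
For $N=\infty$ we have $\chi=1$. Using the first two derivatives of $\frac2\ell\sum_j(z+\omega_j^2)^{-1}=z^{-1/2}\tanh(\ell\sqrt z)$ at $z=1$, we obtain
$$
\kappa=\frac{\gamma^2}{16}\max_{0\le\ell\le T}\big\{\tanh\ell+\ell(2\ell\tanh\ell-1)\operatorname{sech}^2\ell\big\}>0.
$$

\emph{The optimal overlap.} Let $N=\infty$ and $\lambda>0$. If $0<\gamma\le2$, then $m_j^2<1$ for all $j$, so the pure panel $\alpha=1$ is optimal. Corollary \ref{cor} then gives
$$
\cE_N(k,\rho)\sim\frac{\kappa}{1/\rho+Nk/(N-k)}\qquad\text{as }\nu\to\infty.
$$
If $\gamma<0$, then $m_j^2>1$ for all $j$, and $\alpha=0$ is optimal. These two cases agree with the principle of \cite{HV}.

Mixtures can be necessary. Take two uncoupled copies of the model, with $\gamma=1$ and $\gamma=-1-\varepsilon$, and let $f_1(\alpha),f_2(\alpha)$ be the maxima of \eqref{series} over $s$. Then $2\Psi_\infty=\min_\alpha\max\{f_1,f_2\}$. For small $\varepsilon>0$ we have $f_1(1)<f_2(1)<f_1(0)$, while $f_2(\alpha)<f_2(1)$ for $\alpha<1$. So neither $\alpha=0$ nor $\alpha=1$ is a minimizer.

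\emph{Beyond the Riccati blow-up.} Let $\gamma=2$ and $T=2$. The sum of the equations \cite[(3.18), (3.19)]{SS} gives $\bar\Sigma+\bar K=\tan(T-t)$, which explodes inside $[0,T]$. The construction of \cite{SS} is therefore unavailable. Our results still apply, with $\kappa_*=\kappa\approx0.35$.

Here the choice of network is decisive. Call a $k$-network \emph{balanced} if every agent observes exactly $k$ others and is observed by exactly $k$ others. Its overlap is $0$. For $N\ge6$, the length $\ell=\pi/(2\sqrt\chi)$ is less than $T$, and at this length $m_0=0$ and $g_0^2=4\sqrt\chi/(\pi(1+\chi))$. In Proposition \ref{prop:lower}, concentrate $b$ near the corresponding time $s$, and then let $r\uparrow1$. For all large $N$ and \emph{every} $k\le N-2$, we get
$$
\sup_{\xi\in\cX_N(1)}\ \inf\{\epsilon(u):u\text{ is $k$-local on a balanced network}\}\ge\frac{2\sqrt\chi}{\pi(1+\chi)}>0.3.
$$
In contrast, $\cE_N(k,1)\sim\kappa/k$ when $k\to\infty$ and $k=o(N)$.

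\section{Conclusion}

For large $N$, the backward LQ game has strategies with Nash error $O(\Var(\xi^{(N)}))$ for any square-integrable data, whether or not its Riccati equations are solvable. Under Assumptions \ref{A2} and \ref{A3}, we have also found the minimax error when each agent observes $k$ others, together with networks that attain it asymptotically. Three questions remain open: (i) the minimax constant for unequal weights $S_j$, or when Assumption \ref{A3} fails; (ii) the effect of a bound on the controls, since ours may be large when $\cM(s)$ is nearly singular; (iii) games in which $z_{ij}$ or the state average enters the drift.

\end{document}
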